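# Central limit theorems and jackknife variances for empirical Wasserstein distances between equal or nearby distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical central limit theorem for the plug-in estimator of the squared 2-Wasserstein distance degenerates when the two distributions coincide. This is the regime for which centered plug-in estimators were designed. We prove a Gaussian approximation, at a polynomial rate, which holds uniformly over equal, nearby and distant pairs of distributions. It applies in every dimension $d\ge5$ to all densities that are bounded above and below on convex bodies, with no smoothness assumed of the densities or of the transport map. It covers the distance, its square, and the centered estimators of Papp and Sherlock. For equal distributions, the variance of the distance is $n^{-1-2/d}$ up to logarithmic factors. Throughout the class, the mean of the jackknife variance estimate exceeds the true variance by at most a power of $\log n$.

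*Keywords:* central limit theorem, Efron–Stein inequality, jackknife, random assignment, Wasserstein distance.

## 1 Introduction

The Wasserstein distance between two continuous distributions is usually estimated by solving an assignment problem between two samples. In moderate and high dimension this estimator has a large bias but a small variance. Its fluctuations are understood for a fixed pair of distinct distributions: the squared distance is then asymptotically normal about its mean, on the scale $n^{-1/2}$ (del Barrio and Loubes, 2019). When the distributions are equal, the limit on this scale is zero.

Papp and Sherlock (2022) remove most of the bias by subtracting a second plug-in estimator, computed between two samples from the same distribution. Their estimators are meant to recognize when two distributions are close, so they operate where the classical theorem is least informative. Their paper asks whether the estimators have a non-degenerate limit law at equality, and when the variance of the unsquared distance between two samples of one distribution is $o(1/n)$. In the absence of answers, it resorts to Chebyshev confidence intervals. It also finds numerically that the jackknife becomes more conservative as the distributions approach each other, though only mildly so.

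We answer both questions, and bound the conservativeness of the jackknife, for densities bounded above and below on convex bodies in dimension $d\ge5$. All estimates are uniform over the pair of distributions, which may therefore depend on $n$.

The closest earlier results are those of Feng (2026) for $d\ge5$ and of Feng and Mordant (2026) for $d\in\{2,3,4\}$. They describe the fluctuations of the quadratic matching cost for uniform points on the flat torus. Our setting has boundaries, irregular densities and two different marginals, and our proofs use no regularity theory for optimal transport.

### 1.1 Empirical Wasserstein distances

Let $X_1,\dots,X_n,X_1',\dots,X_n'\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\hat\mu_n,\hat\mu_n',\hat\nu_n$. The two assignment costs of interest are
$$T=T_n=nW_2^2(\hat\nu_n,\hat\mu_n)=\min_{\pi}\sum_{i=1}^n|X_i-Y_{\pi(i)}|^2,\qquad T'=nW_2^2(\hat\mu_n',\hat\mu_n),$$
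where the minimum is over permutations. The centered estimators are
$$U=W_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\hat\mu_n',\hat\mu_n),\qquad L=W_2(\hat\nu_n,\hat\mu_n)-W_2(\hat\mu_n',\hat\mu_n).$$
Papp and Sherlock show that $|\mathbb EL|\le W_2(\mu,\nu)$ always holds. They also show that $\mathbb EU\ge W_2^2(\mu,\nu)$ when the optimal map from $\nu$ to $\mu$ is a contraction.

### 1.2 Overview of results

Informally, the plug-in estimator, its square root, $U$ and $L$ are always approximately Gaussian (Theorem 1). At equality the squared distance fluctuates on the scale $n^{-1/2-2/d}$, up to logarithms (Theorem 2). The jackknife finds the correct scale, again up to logarithms, however close the distributions are (Theorem 3).

The proofs rest on two opposing convexity properties. By an exchange argument, the assignment cost is convex on average under changes of the sampling distribution. By its definition as a minimum, it is semiconcave under displacements of the sample points. A displacement is itself a change of distribution, so the interaction between two sample points is bounded from both sides (Proposition 1). This remains true when most of the sample is held fixed, which allows a martingale analysis.

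### 1.3 Organization of the paper

Section 2 states the limit theorem, the variance bounds and the propositions behind them. Section 3 treats the jackknife and confidence intervals, and Section 4 discusses related work and limitations. Appendix A lists the published results that we use. Appendix B contains all proofs.

### 1.4 Notation

Set
$$h=n^{-1/d},\qquad \ell=\log n,\qquad \rho=(\ell/n)^{1/d}.$$
We write $a\lesssim b$ if $a\le Cb$ for all $n\ge n_0$. Here $C$ and $n_0$, like all constants below, depend only on $d$ and on the number $K$ of Assumption 1.

The Euclidean norm is $|\cdot|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$ or $L^2(\nu)$, as do the operator and Hilbert–Schmidt norms of kernels. For a function $F$ of independent variables $Z_1,Z_2,\dots$, define
$$\mathcal E(F)=\sum_t\mathbb E\operatorname{Var}(F\mid Z_s,\ s\ne t),\qquad \Delta(F)=\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{F-\mathbb EF}{\sqrt{\operatorname{Var}F}}\le x\Big)-\Phi(x)\Big|,$$
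where $\Phi$ is the standard normal distribution function. In $\mathcal E$, each sample point counts as one variable.

## 2 Fluctuations of plug-in and centered estimators

### 2.1 Assumptions and main results

**Assumption 1** (Bounded densities on convex supports). We have $d\ge5$. Each of $\mu,\nu$ has a convex support that contains the ball $B(0,1/K)$ and is contained in $B(0,K)$. On its support, each has a density with values in $[1/K,K]$.

The supports may differ, and the densities need only be measurable. Throughout, $S$ denotes any one of the four statistics
$$W_2^2(\hat\nu_n,\hat\mu_n),\qquad W_2(\hat\nu_n,\hat\mu_n),\qquad U,\qquad L.$$

**Theorem 1** (Uniform central limit theorem). Under Assumption 1,
$$\Delta(S)\lesssim\Big(\frac{\log^6n}{n^{1-4/d}}\Big)^{1/5}.$$

**Theorem 2** (Size of the fluctuations). Under Assumption 1, both $W_2^2(\hat\nu_n,\hat\mu_n)$ and $U$ have variance $\gtrsim n^{-1-4/d}$. Moreover,
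$$n^{-1-4/d}\lesssim\operatorname{Var}W_2^2(\hat\mu_n',\hat\mu_n)\lesssim n^{-1-4/d}\log^4n,$$
$$n^{-1-2/d}\lesssim\operatorname{Var}W_2(\hat\mu_n',\hat\mu_n)\lesssim n^{-1-2/d}\log^4n.$$

**Remark 1** (On uniformity). Theorem 1 includes the case $\mu=\nu$, and any sequence of pairs within the class whose distance tends to zero, at any speed.

**Remark 2** (On the dimension). Some restriction on $d$ is necessary. For $d=1$, the limit at equality is not Gaussian (del Barrio et al., 2005).

### 2.2 Interactions between sample points

Let $\mathcal G$ be generated by some of the points $X_i,Y_k$. Call the remaining points *free*, and suppose that $m$ of the $X_i$ and $m'$ of the $Y_k$ are free. For distinct free points $X_i,X_j,Y_k$, write
$$\mathbb E[T\mid\mathcal G,X_i=x,X_j=z]=\mathbb E[T\mid\mathcal G]+u(x)+u(z)+G(x,z),$$
$$\mathbb E[T\mid\mathcal G,X_i=x,Y_k=y]=\mathbb E[T\mid\mathcal G]+u(x)+v(y)+H(x,y),$$
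where $u,v,G,H$ integrate to zero in each argument. Conditional expectations are computed by integrating out free points, so these functions are continuous. They do not depend on which free points are chosen. Let $G'$ be the analogue of $G$ for two free $Y$-points. A bar, as in $\bar G$, indicates that $\mathcal G$ is trivial.

The following propositions hold under Assumption 1. Propositions 1 and 3 also hold with the two samples exchanged.

**Proposition 1** (Two-sided control of interactions). For every $\mathcal G$ and all positions of the fixed points:

(i) $G$ is positive semidefinite;

(ii) $\|G\|_{\rm op}\lesssim1/m$ and $\|H\|_{\rm op}\lesssim(mm')^{-1/2}$;

(iii) $\sup_z\|G(\cdot,z)\|^2\lesssim1/m$ and $\sup_y\|H(\cdot,y)\|^2\lesssim1/m$.

This reduces asymptotic normality to a comparison between the variance and its Efron–Stein bound.

**Proposition 2** (Normal approximation). Let $F=aT+bT'$ with $\max(|a|,|b|)=1$. Then
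$$\Delta(F)\lesssim\Big(\frac{\ell^2\,\mathcal E(F)}{(\operatorname{Var}F)^2}\Big)^{1/5}.$$

**Proposition 3** (Variance and Efron–Stein sum).

(i) $n^2\|\bar G\|_{\rm HS}^2\gtrsim n^{1-4/d}$.

(ii) $\mathcal E(T)\lesssim\operatorname{Var}T+n^{1-4/d}\ell^4$.

(iii) If $\mu=\nu$, then $\mathcal E(T)\lesssim n^{1-4/d}\ell^4$.

## 3 Uncertainty quantification

### 3.1 Jackknife variance estimation

Given $n+1$ triples $(X_i,X_i',Y_i)$, let $S_{(i)}$ be the statistic computed without the $i$th triple, and let $\bar S$ be the average of these values. The jackknife variance estimate is
$$\hat V=\frac n{n+1}\sum_{i=1}^{n+1}(S_{(i)}-\bar S)^2.$$
It can be computed with the Flapjack algorithm of Papp and Sherlock (2022). The first inequality below is due to Efron and Stein (1981) and holds for any symmetric statistic. The second has no such general counterpart.

**Theorem 3** (The jackknife is nearly tight). Under Assumption 1,
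$$\frac n{n+1}\operatorname{Var}S\le\mathbb E\hat V\lesssim(\log n)^4\operatorname{Var}S.$$

### 3.2 Confidence intervals

Theorem 1 gives confidence intervals that require no knowledge of the scale of the fluctuations.

**Corollary 1** (Uniformly exact coverage). Fix $r\ge2$ and $\alpha\in(0,1)$, and compute $S$ on $r$ independent batches of size $n$. The Student interval of level $1-\alpha$ formed from these values covers $\mathbb ES$ with probability tending to $1-\alpha$. The convergence is uniform over all pairs that satisfy Assumption 1 with given $d$ and $K$.

## 4 Discussion

### 4.1 General remarks

For distinct distributions, asymptotic normality comes from approximating the cost by a sum of Kantorovich potentials evaluated at the sample points. At equality the potentials are constant. Proposition 3 shows that pairwise interactions then contribute at least a fraction of order $\ell^{-4}$ of the variance. The limit is nevertheless Gaussian, because Proposition 1 prevents these interactions from concentrating in a few directions.

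### 4.2 Additional related work

The exchange inequality in Lemma 1 is the valuated matroid property of assignment costs (Dress and Wenzel, 1992), and has its origins in Shapley (1962). The resulting tree structure of second differences is due to Hirai and Murota (2004). Dughmi et al. (2011) used the corresponding semidefiniteness for matroid rank functions. Keeping an assignment fixed while the points move is the device behind the bounds of Papp and Sherlock (2022). Our contribution is to combine these two properties conditionally on part of the sample.

Feng (2026) also controls a martingale's conditional variance through the Efron–Stein inequality. Concentration estimates for matchings of uniform points are proved by D'Achille et al. (2026) and Goldman et al. (2026).

### 4.3 Further work

We do not identify a limiting constant for the variance, and we expect the logarithms in Theorems 2 and 3 to be removable. Theorem 3 concerns the mean of $\hat V$. We have not proved that $\hat V$ concentrates, which is why Corollary 1 uses batches. Distributions with unbounded support, including Gaussians, are not covered.

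## A Additional background

Let $\Omega$ be the support of $\mu$ and let $f$ be its density. The statements about $\mu$ apply equally to $\nu$.

**(A1) Hoeffding decomposition** (Efron and Stein, 1981). A square-integrable function $F$ of independent variables is an orthogonal sum of components indexed by sets of variables. Each non-constant component contributes its variance to $\operatorname{Var}F$, and its variance times its number of variables to $\mathcal E(F)$. In particular, $\operatorname{Var}F\le\mathcal E(F)$.

**(A2) Martingale approximation** (Heyde and Brown, 1970). Suppose $F-\mathbb EF=\sum_t\xi_t$ for martingale differences $\xi_t$ with conditional variances $Q_t$. Then, for a universal constant $C$,
$$\Delta(F)^5\le C\,(\operatorname{Var}F)^{-2}\Big(\sum_t\mathbb E\xi_t^4+\operatorname{Var}\sum_tQ_t\Big).$$

**(A3) Divergence equation** (Bogovskii, 1979; Galdi, 2011, Section III.3). There is a linear operator $\mathcal B$ on functions with Lebesgue integral zero over $\Omega$ such that $\operatorname{div}\mathcal Bg=g$. It is bounded from $L^p(\Omega)$ to $W^{1,p}_0(\Omega;\mathbb R^d)$ for $p=2,4$, with norms that depend only on $d$ and $K$.

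**(A4) Uniform matching** (García Trillos and Slepčev, 2015, Theorem 1.1). Outside an event of probability $O(n^{-3})$, we have $W_\infty(\hat\mu_n,\mu)\lesssim\rho$. Hence $\mathbb EW_\infty^4(\hat\mu_n,\mu)\lesssim\rho^4$. The constants are uniform, because the radial map from $\Omega$ to the unit ball is bi-Lipschitz with constants controlled by $K$.

**(A5) Concentration** (Ledoux, 2001). Densities bounded above and below on a convex body satisfy a Poincaré inequality. This tensorizes, and it implies exponential concentration of Lipschitz functions. Since $W=W_2(\hat\nu_n,\hat\mu_n)$ is a $(2/n)^{1/2}$-Lipschitz function of the samples,
$$\mathbb P(|W-\mathbb EW|>t)\le Ce^{-ct\sqrt n}.$$

## B Proofs

All squared distances are at most $M=4K^2$. Hence moving one point changes $T$ by at most $M$, and $|T_n-T_{n-1}|\le M$. The optimal permutation $\pi$ is almost surely unique. We call the points of the first sample *rows* and those of the second *columns*.

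### B.1 Two facts about assignment problems

Both lemmas hold for arbitrary real costs.

**Lemma 1.** Fix $N$ columns and $N-2$ rows. Let $A(x,z)$ be the optimal cost when two further rows $x,z$ are added. Then $\iint A\,d\gamma\,d\gamma\ge0$ for every finitely supported signed measure $\gamma$ of total mass zero.

*Proof.* We first show that, for any four rows,
$$A(x,z)+A(y,o)\ge\min\{A(x,y)+A(z,o),\ A(x,o)+A(z,y)\}.\tag{1}$$
Treat the four rows as distinct vertices, and superpose optimal assignments for $\{x,z\}$ and for $\{y,o\}$. These four vertices have degree one, and all others have degree two. The alternating path from $x$ ends at a row, so it has even length. Its last edge therefore belongs to the second assignment, and it ends at $y$ or $o$. Exchanging the two assignments along this path preserves their total cost, and gives one of the two pairs on the right of (1).

Fix $o$ and put $R(x,z)=A(x,z)-A(x,o)-A(z,o)+A(o,o)$. Then (1) reads
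$$R(x,z)\ge\min\{R(x,y),R(y,z)\}.$$
Taking $y=o$ gives $R\ge0$. For each $t>0$, the relation $R(x,z)>t$ is symmetric and transitive. Its indicator is thus a sum of disjoint blocks of ones, and is positive semidefinite. So is $R=\int_0^\infty1\{R>t\}\,dt$. Finally, $A$ and $R$ define the same quadratic form on measures of mass zero. ∎

By approximation, Lemma 1 extends to all signed measures of mass zero on a compact set of rows on which $A$ is continuous.

**Lemma 2.** Let $\pi$ be optimal for rows $x_1,\dots,x_n$, and let $i\ne j$. Replace $x_j$ by a second copy of $x_i$. Then some optimal assignment for the new problem gives column $\pi(i)$ to a copy of $x_i$.

*Proof.* View both problems as transportation problems on the same rows, the second with supply $2$ at $x_i$ and $0$ at $x_j$. Subtract $\pi$ from an optimal integral plan for the second problem. The difference is a unit flow from $x_i$ to $x_j$. It decomposes into a simple path and cycles, each of which agrees in sign with the difference on every edge that it uses.

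Each cycle can be added to $\pi$, so its cost is nonnegative. Hence $\pi$ plus the path alone is optimal for the second problem. The path leaves $x_i$ along an edge whose load increases, and it never returns. The edge from $x_i$ to $\pi(i)$ is therefore retained. ∎

### B.2 Proof of Proposition 1

Part (i) follows from Lemma 1 by taking conditional expectations. The other parts use the following bound in the opposite direction.

**Lemma 3.** Let $g\in L^2(\mu)$ have mean zero, and set
$$w=\mathcal B(fg),\qquad D=\int_\Omega\big(|w|^2+|w||\nabla w||\nabla u|\big)\,dx.$$
Define $w',D'$ in the same way from a mean-zero $g'\in L^2(\nu)$, the density $f'$ of $\nu$, and $v$. Then
$$m(m-1)\langle g,Gg\rangle+m'(m'-1)\langle g',G'g'\rangle+2mm'\langle g,Hg'\rangle\le C(mD+m'D').\tag{2}$$

*Proof.* The gradients of $u$ and $v$ are bounded. By density in $W_0^{1,2}$, it therefore suffices to treat smooth compactly supported $w,w'$, with $g=\operatorname{div}w/f$ and $g'=\operatorname{div}w'/f'$.

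On $\mathbb R^{2nd}$, the function
$$2\sum_i(|x_i|^2+|y_i|^2)-T=\max_\pi\sum_i|x_i+y_{\pi(i)}|^2$$
is convex. Let $T_\varepsilon$ be a mollification of $T$ by a radial kernel. It has the same permutation symmetries as $T$, and $\nabla^2T_\varepsilon\preceq4I$.

Evaluate this matrix inequality on the vector whose blocks are $(w/f)(X_i)$ at free $X_i$, $(w'/f')(Y_k)$ at free $Y_k$, and zero elsewhere. Take the expectation given $\mathcal G$. In each off-diagonal block the densities cancel, and we integrate by parts once in each variable. As $\varepsilon\to0$, the sum of these blocks tends to the left side of (2).

Move the diagonal blocks to the right side, and let $u_\varepsilon$ be the analogue of $u$ for $T_\varepsilon$. Since $4I-\nabla^2u_\varepsilon\succeq0$, each free $X_i$ contributes
$$\int\frac{w^\top(4I-\nabla^2u_\varepsilon)w}{f}\,dx\le K\int|w|^2\,(4d-\operatorname{tr}\nabla^2u_\varepsilon)\,dx=K\int\big(4d|w|^2+\nabla|w|^2\cdot\nabla u_\varepsilon\big)\,dx.$$
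The limit of the last expression is at most $CD$. Each free $Y_k$ likewise contributes at most $CD'$. ∎

**Part (ii).** By (A3), $D\lesssim\|g\|^2$ and $D'\lesssim\|g'\|^2$. Taking $g'=0$ in (2) and using (i) gives the bound on $G$. For $H$, discard the first two terms of (2), which are nonnegative, and scale $g,g'$ so that $m\|g\|^2=m'\|g'\|^2=1$.

**Part (iii).** The Cauchy–Schwarz inequality for the kernel $G$ gives
$$\langle g,G(\cdot,z)\rangle^2\le\langle g,Gg\rangle\,G(z,z)\lesssim\|g\|^2/m.$$

For $H$, suppose that $X_1,Y_1$ are free, and fix $y,y'$ in the support of $\nu$. Consider the problem with the $n+1$ columns $y,y',Y_2,\dots,Y_n$, the rows $X_2,\dots,X_n$, and two further rows. Call its cost $A(\cdot,\cdot)$.

Introduce an artificial row $\alpha$, which has cost $0$ to $y'$ and cost $M$ to every other column. Giving $y'$ to $\alpha$ by a swap never increases the cost. Hence $A(x,\alpha)$ is the value of $T$ at $X_1=x$, $Y_1=y$. Define $\alpha'$ with the roles of $y,y'$ exchanged. For mean-zero $g$,
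$$\langle g,H(\cdot,y)-H(\cdot,y')\rangle=\mathbb E\big[\langle g,A(\cdot,\alpha)-A(\cdot,\alpha')\rangle\mid\mathcal G\big].$$
By Lemma 1 and Cauchy–Schwarz, the square of this quantity is at most
$$\mathbb E[\langle g,Ag\rangle\mid\mathcal G]\;\mathbb E[A(\alpha,\alpha)+A(\alpha',\alpha')-2A(\alpha,\alpha')\mid\mathcal G].$$
The second factor is at most $2M$. The first is $\lesssim\|g\|^2/(m+1)$, by part (ii) at sample size $n+1$ with $m+1$ free rows. Averaging over $y'\sim\nu$ removes $H(\cdot,y')$ and completes the proof. ∎

### B.3 Proof of Proposition 2

Reveal the variables in the order $X_1,Y_1,X_1',X_2,\dots$, and call them $Z_1,\dots,Z_{3n}$. The martingale differences are $\xi_t=u_t(Z_t)$, where $u_t$ is a mean-zero function determined by $Z_1,\dots,Z_{t-1}$. Their conditional variances are $Q_t=\|u_t\|^2$. Since $|\xi_t|\le2M$, we have $\sum_t\mathbb E\xi_t^4\lesssim\operatorname{Var}F\le\mathcal E(F)$.

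Suppose that $Z_t$ belongs to the $i$th triple, and put $m=n-i+1$. Fix $s<t$, and let $\mathcal G$ be generated by the variables before $Z_t$ other than $Z_s$. Then
$$u_t=\beta+k(\cdot,Z_s),\qquad Q_t=\|\beta\|^2+2\langle\beta,k(\cdot,Z_s)\rangle+\|k(\cdot,Z_s)\|^2,$$
where $\beta=\mathbb E[u_t\mid\mathcal G]$ and $k$ is the doubly centered conditional kernel of $F$ in $(Z_t,Z_s)$.

The samples containing $Z_t$ and $Z_s$ each have at least $m$ free points. Applying Proposition 1 to $T$ and $T'$ gives $\|k\|_{\rm op}\lesssim1/m$ and $\sup_z\|k(\cdot,z)\|^2\lesssim1/m$. Hence
$$\operatorname{Var}(Q_t\mid\mathcal G)\le8\|k\|_{\rm op}^2\|\beta\|^2+2\sup_z\|k(\cdot,z)\|^2\,\|k\|_{\rm HS}^2\lesssim\frac{\|\beta\|^2}{m^2}+\frac{\|k\|^2_{\rm HS}}m.$$

Consider $F$ minus its average over $Z_t$. By exchangeability within samples, its second moment is at most $\mathcal E(F)/n$. Conditionally on $\mathcal G$, its Hoeffding decomposition contains $\beta(Z_t)$. It also contains a term $k(Z_t,Z)$ for each free $Z\ne Z_t$ in the sample of $Z_s$, and there are at least $m$ of these. By orthogonality,
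$$\mathbb E\|\beta\|^2+m\,\mathbb E\|k\|_{\rm HS}^2\le\mathcal E(F)/n.\tag{3}$$

Summing over $s$ in the Efron–Stein inequality gives $\operatorname{Var}Q_t\lesssim\mathcal E(F)/m^2$. The triangle inequality in $L^2$ then gives $\operatorname{Var}\sum_tQ_t\lesssim\ell^2\mathcal E(F)$, and (A2) completes the proof. ∎

### B.4 Proof of Proposition 3

#### B.4.1 The lower bound

We show that $\Lambda(x,z)=\mathbb E[T\mid X_1=x,X_2=z]$ has a concave kink along the diagonal, which a sum of functions of one variable cannot produce.

Fix a smooth probability density $\chi$ supported in $B(0,1/(2K))$, and let $e$ be uniform on the unit sphere. Define
$$a(t)=\int\chi(x)\,\mathbb E_e\Lambda(x+te,x-te)\,dx.$$
The function $a(t)-2t^2$ is concave, because it is an average of minima of affine functions.

Suppose that two rows at $x$ are optimally assigned to $y_1,y_2$. Move them to $x\pm te$, with $t\ge0$, and pair them with $y_1,y_2$ in the better of the two ways. This changes the cost by
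$$2t^2-2t\,|e\cdot(y_1-y_2)|.$$
By Lemma 2, we may take $y_1$ to be the partner of $X_1=x$ in the problem where $X_2$ is an independent draw from $\mu$. Then $|y_1-y_2|$ is at least the distance from $Y_{\pi(1)}$ to the nearest other column.

When $X_1\sim\mu$, the index $\pi(1)$ is uniform given the columns. That distance is therefore below $\kappa h$ with probability at most $C\kappa^d$. The same holds when $X_1\sim\chi$, since $\chi\lesssim f$. Choosing $\kappa$ small gives
$$a(t)-2t^2\le a(0)-cht,\qquad t\ge0.$$
By concavity, the left side has slope at most $-ch$ on all of $(0,\infty)$. Thus $a(t)-a(2t)\ge cht-6t^2$.

Now write $\Lambda(x,z)=\mathbb ET+\bar u(x)+\bar u(z)+\bar G(x,z)$. For small $t$, the terms in $\bar u$ contribute
$$\int\bar u(x)\,\mathbb E_e[\chi(x-te)+\chi(x+te)]\,dx$$
to $a(t)$. This is a constant plus $O(t^2)$, because $|\bar u|\le M$. The contribution $a_G$ of $\bar G$ therefore satisfies
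$$a_G(t)-a_G(2t)\ge cht-Ct^2\gtrsim h^2,\qquad c_1h\le t\le2c_1h,$$
for a small constant $c_1$. By Jensen's inequality and polar coordinates,
$$\|\bar G\|_{\rm HS}^2\gtrsim\int_{c_1h}^{4c_1h}a_G(t)^2\,t^{d-1}dt\gtrsim h^{d+4}=n^{-1-4/d}.$$
This proves part (i). ∎

#### B.4.2 Potentials and displacements

Put
$$\sigma_n^2=\mathcal E(T_n)/n,\qquad\tau=\sigma_n+\sigma_{n-1}+\rho^2.$$
Let $\varphi(x)$ be the value of $T$ at $X_1=x$, minus its $\mu$-average in $x$. Then $\mathbb E\|\varphi\|^2\le\sigma_n^2$. Minimizing first over the other rows shows that
$$\varphi(x)=\min_k\{|x-Y_k|^2-\psi_k\}.\tag{4}$$
Here, up to a term that does not depend on $k$, $-\psi_k$ is the optimal cost with $X_1$ and $Y_k$ deleted.

Let $J(x)$ be the distance from $x$ to a minimizing $Y_k$ in (4), so that $|\nabla\varphi|=2J$ almost everywhere. Let $J_i=|X_i-Y_{\pi(i)}|$, and set
$$q=\mathbb EJ_i^4=\mathbb E\int J^4\,d\mu.$$
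The index $\pi(i)$ attains the minimum in (4) at $x=X_i$. This holds by definition for $i=1$, and by Lemma 2 for $i\ge2$. Hence
$$\varphi(X_i)+\psi_{\pi(i)}=J_i^2.\tag{5}$$

**Lemma 4.** We have
$$q\lesssim\tau^2,\qquad p:=\mathbb E\,\frac1n\sum_i\varphi(X_i)^2\lesssim\tau^2.$$
Moreover, for every $\mathcal G$,
$$\mathbb E\int|\nabla u|^4d\mu+\mathbb E\int G(x,x)^2d\mu(x)\lesssim\tau^2.$$

*Proof.* By (4) and (5),
$$|\varphi(X_i)-\varphi(x)|\le|X_i-x|^2+2|X_i-x|\max\{J_i,J(x)\}.$$
Square this, and integrate against a $W_\infty$-optimal coupling of $\hat\mu_n$ and $\mu$. By (A4) and Cauchy–Schwarz,
$$p\lesssim\sigma_n^2+\rho^4+\rho^2q^{1/2}.\tag{6}$$

Let $\bar\psi$ and $s_\psi^2$ be the mean and variance of the list $\psi_1,\dots,\psi_n$. The quantity $\psi_j-\psi_k$ is the difference of two costs of size $n-1$ whose inputs differ in one independent column. Hence $\mathbb Es_\psi^2\le\sigma_{n-1}^2$.

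Averaging (5) gives $\bar\psi\ge-\frac1n\sum_i\varphi(X_i)$. For an upper bound, take a $W_\infty$-optimal coupling of $\nu$ and $\hat\nu_n$. If $y$ is coupled to $Y_k$, then (4) gives $\psi_k\le W_\infty^2(\hat\nu_n,\nu)-\varphi(y)$. Integrate this over $y\in B(0,1/K)$. This ball has $\nu$-mass $\gtrsim1$, and on it $\nu\le K^2\mu$. We obtain
$$\bar\psi\le C\big(s_\psi+W_\infty^2(\hat\nu_n,\nu)+\|\varphi\|\big).$$
Squaring (5) now gives $q\lesssim p+\tau^2$. Together with (6), this yields $p+q\lesssim\tau^2$.

For the last claim we may assume that $X_1,X_2$ are free. The function $u$ is a conditional expectation of $\varphi$, which gives the gradient bound. By Jensen's inequality, it suffices to bound the diagonal of $G$ when no other point is free. In that case
$$G(X_2,X_2)=\varphi(X_2)-u(X_2).$$
By exchangeability of $X_2,\dots,X_n$, we have $\mathbb E\varphi(X_2)^2\le2p$. Also $\mathbb Eu(X_2)^2\le\sigma_n^2$. ∎

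#### B.4.3 The Efron–Stein sum

**Lemma 5.** If $m\ge2$, then $\mathbb E\|G\|_{\rm HS}^2\lesssim h\tau^{3/2}/m$.

*Proof.* By Proposition 1(i), conditionally on $\mathcal G$ there is a centered Gaussian random function $g$ with covariance $G$. It satisfies $\int g\,d\mu=0$ and
$$\mathbb E[\langle g,Gg\rangle\mid\mathcal G]=\|G\|_{\rm HS}^2,\qquad\mathbb E[g(x)^4\mid\mathcal G]=3G(x,x)^2.$$
Apply Lemma 3 with $g'=0$ and $w=\mathcal Rg:=\mathcal B(fg)$. By (A3) and Lemma 4, both $\mathbb E\int|\nabla w|^4$ and $\mathbb E\int|\nabla u|^4$ are $\lesssim\tau^2$. Writing $\omega=\mathbb E\int|w|^2$, Hölder's inequality gives
$$(m-1)\,\mathbb E\|G\|_{\rm HS}^2\lesssim\omega+\omega^{1/2}\tau.\tag{7}$$

Since $\mathbb EG=\bar G$, the quantity $\omega=\operatorname{tr}(\mathcal R\bar G\mathcal R^*)$ does not depend on $\mathcal G$. The operator $\mathcal R$ is bounded into $W_0^{1,2}(B(0,K);\mathbb R^d)$. By Weyl's law, its singular values as an operator into $L^2$ satisfy $s_k\lesssim k^{-1/d}$. Splitting the trace at $k=n$ gives
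$$\omega\le\Big(\sum_{k\le n}s_k^4\Big)^{1/2}\|\bar G\|_{\rm HS}+s_n^2\operatorname{tr}\bar G.$$
Because $d\ge5$, the first factor is $\lesssim n^{1/2}h^2$. Orthogonality, as in (3), gives $(n-1)\|\bar G\|_{\rm HS}^2\le\sigma_n^2$. Lemma 4 gives $\operatorname{tr}\bar G\lesssim\tau$. Thus $\omega\lesssim h^2\tau$, and the claim follows from (7) and $\tau\ge h^2$. ∎

Write $Y=(Y_1,\dots,Y_n)$ and $\delta^2=\mathbb E\|\varphi-\mathbb E[\varphi\mid Y]\|^2$. Reveal $X_2,\dots,X_n$ in turn after $Y$. The martingale increment of $\varphi$ at $X_i$ is $G(\cdot,X_i)$, where $G$ is the kernel given $Y,X_2,\dots,X_{i-1}$, for which $m=n-i+2$. Summing Lemma 5 over $i$ gives
$$\delta^2\lesssim\ell h\tau^{3/2}.\tag{8}$$

Let $V_{j,k}$ be the total variance of the Hoeffding components of $T$ that involve $j$ rows and $k$ columns. By exchangeability,
$$n\,\mathbb E\|\varphi\|^2=\sum_{j,k}jV_{j,k},\qquad n\delta^2=\sum_{j\ge2}\sum_kjV_{j,k}.\tag{9}$$
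In particular, $\mathbb E\|\varphi\|^2\le\operatorname{Var}T/n+\delta^2$. Adding the same bound for the columns gives
$$\sigma_n^2\le2\operatorname{Var}T_n/n+C\ell h\tau^{3/2}.$$
Young's inequality gives $\ell h\tau^{3/2}\le\varepsilon\tau^2+C_\varepsilon\ell^4h^4$. Taking $\varepsilon$ small and using $\rho^4\le\ell^4h^4$, we obtain
$$\sigma_n^2\le C\big(\operatorname{Var}T_n/n+\ell^4h^4\big)+\tfrac13\sigma_{n-1}^2.\tag{10}$$

Iterate (10) $\lceil\ell\rceil$ times. The final term is at most $C3^{-\ell}\le C/n$. For $k\le\lceil\ell\rceil$ we have $|T_{n-k}-T_n|\le kM$, so $\operatorname{Var}T_{n-k}\lesssim\operatorname{Var}T_n+\ell^2$. Therefore $\sigma_n^2\lesssim\operatorname{Var}T_n/n+\ell^4h^4$, which is part (ii). ∎

#### B.4.4 Equal distributions

Let $\mu=\nu$. By symmetry, $\bar u=\bar v$, $\bar G=\bar G'$ and $V_{j,k}=V_{k,j}$. Since $V_{1,0}=n\|\bar u\|^2$ and $V_{1,1}=n^2\|\bar H\|_{\rm HS}^2$, identity (9) gives
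$$\tfrac12\sigma_n^2\le\|\bar u\|^2+n\|\bar H\|_{\rm HS}^2+2\delta^2.\tag{11}$$
We bound the first two terms by showing that a row and a column at nearby positions have almost opposite effects on the cost.

**Step 1: a better displacement bound.** Put $\Theta(t)=t|t|$ and $r=W_\infty(\hat\mu_n,\hat\nu_n)$. Choose a permutation $\pi'$ with $|X_i-Y_{\pi'(i)}|\le r$ for all $i$. By (5),
$$\Theta(\varphi(X_i))+\Theta(\psi_{\pi(i)})\ge J_i^4/2.$$
By (4), $\varphi(X_i)+\psi_{\pi'(i)}\le r^2$, and hence
$$\Theta(\varphi(X_i))+\Theta(\psi_{\pi'(i)})\le2r^2\big(|\varphi(X_i)|+r^2\big).$$
The two left sides have the same sum over $i$. Lemma 4 and (A4) therefore give
$$q\lesssim\rho^2\tau.\tag{12}$$

**Step 2: adding a nearby pair.** Let $T^-$ be the optimal cost without $X_1,Y_1$, and let $J_1'$ be the distance from $Y_1$ to its partner. Suppose that $|X_1-Y_1|\le\rho$. Matching these two points to each other shows that $T\le T^-+\rho^2$. Matching their two partners to each other shows that $T^-\le T+(J_1+J_1'+\rho)^2$.

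Set $\kappa(x,y)=\rho^{-d}1\{|x-y|\le\rho\}$. Since $J_1$ is symmetric in the columns,
$$\mathbb E[\kappa(X_1,Y_1)J_1^4]=\mathbb E\big[J_1^4\,\rho^{-d}\hat\nu_n(B(X_1,\rho))\big]\lesssim q+\rho^4.$$
Here we used (A4): outside an event of probability $O(n^{-3})$, every ball of radius $\rho$ has $\hat\nu_n$-mass $\lesssim\rho^d$. The same estimate holds for $J_1'$. By (12),
$$\mathbb E[\kappa(X_1,Y_1)(T-T^-)^2]\lesssim\rho^2\tau.\tag{13}$$

**Step 3: cancellation.** Let $\mathcal G$ be generated by the $X_i,Y_i$ with $2\le i\le\lceil n/2\rceil$. For some $\mathcal G$-measurable $c_0$,
$$\mathbb E[T-T^-\mid\mathcal G,X_1=x,Y_1=y]=c_0+u(x)+v(y)+H(x,y).$$
Convexity of $\Omega$ gives $\int\kappa(x,y)\,d\mu(y)\gtrsim1$ for $x\in\Omega$. By integration along segments, it also gives
$$\iint\kappa(x,y)\,(v(x)-v(y))^2\,d\mu(x)\,d\mu(y)\lesssim\rho^2\int|\nabla v|^2d\mu.$$
By Lemma 4, $\mathbb E\int|\nabla v|^2d\mu\lesssim\tau$. At least $n/2$ columns are free, so orthogonality gives $\mathbb E\|H\|_{\rm HS}^2\le2\sigma_n^2/n$. Using these facts, (13) and $\kappa\le n/\ell$, we find
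$$\mathbb E\|u+v\|^2\lesssim\mathbb E\iint\kappa(x,y)\,(c_0+u(x)+v(x))^2\,d\mu(x)\,d\mu(y)\lesssim\rho^2\tau+\sigma_n^2/\ell.\tag{14}$$

The random function $u+v$ has mean $2\bar u$. Its Hoeffding component in each revealed column $Y_i$ is $(\bar H+\bar G)(\cdot,Y_i)$. Hence
$$4\|\bar u\|^2+(\lceil n/2\rceil-1)\|\bar H+\bar G\|_{\rm HS}^2\le\mathbb E\|u+v\|^2.$$
Also $(n-1)\|\bar G\|_{\rm HS}^2\le\delta^2$, by (9). Substituting these bounds, (8) and (14) into (11) yields
$$\sigma_n^2\lesssim\rho^2\tau+\sigma_n^2/\ell+\ell h\tau^{3/2}.$$
For large $n$, Young's inequality turns this into $\sigma_n^2\le C\ell^4h^4+\sigma_{n-1}^2/3$. Iterating as after (10) proves part (iii). ∎

### B.5 Main results

**Linear combinations.** Let $F=aT+bT'$ with $\max(|a|,|b|)=1$. The Hoeffding components of $F$ in two $Y$-points come only from $aT$. Those in two $X'$-points come only from $bT'$. By Proposition 3(i),
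$$\operatorname{Var}F\gtrsim n^{1-4/d}.\tag{15}$$
Proposition 3(iii) gives $\operatorname{Var}T'\le\mathcal E(T')\lesssim n^{1-4/d}\ell^4$. Since $a^2\operatorname{Var}T\le2\operatorname{Var}F+2\operatorname{Var}T'$, Proposition 3(ii) and (15) give
$$\mathcal E(F)\le2a^2\mathcal E(T)+2b^2\mathcal E(T')\lesssim\ell^4\operatorname{Var}F.\tag{16}$$
Proposition 2 now gives $\Delta(F)\lesssim(\ell^6/n^{1-4/d})^{1/5}$. This proves Theorems 1 and 2 for the squared distance and for $U$.

**Square roots.** Let $W$ be either of the two unsquared empirical distances, and let $\eta^2=\mathbb EW^2$. With probability bounded below, a given row is at distance $\gtrsim h$ from every column. Hence $\eta\gtrsim h$. We use the identity
$$W=\eta+\frac{W^2-\eta^2}{2\eta}-\frac{(W-\eta)^2}{2\eta}.\tag{17}$$
Since $(\eta-\mathbb EW)^2\le\operatorname{Var}W$, (A5) shows that the last term has $L^2$ norm $\lesssim1/(n\eta)$.

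Let $S$ be $W_2(\hat\nu_n,\hat\mu_n)$ or $L$. Let $\lambda$ be the largest of the coefficients $1/(2\eta)$ that arise when (17) is applied to its terms. Up to an additive constant, $S$ then equals $\lambda F/n$, for some $F$ as above, plus an error of $L^2$ norm $\lesssim\lambda/n$.

By (15), this error is at most $C\varepsilon_n$ times the standard deviation of $\lambda F/n$, where $\varepsilon_n=n^{-1/2+2/d}$. Consequently
$$\operatorname{Var}S=(1+O(\varepsilon_n))\,\lambda^2\operatorname{Var}F/n^2,$$
and Chebyshev's inequality gives $\Delta(S)\le\Delta(F)+C\varepsilon_n^{2/3}$. This completes the proof of Theorem 1.

When $\mu=\nu$ we also have $\eta\lesssim h$ (Fournier and Guillin, 2015, Theorem 1). The last display then completes the proof of Theorem 2. ∎

**Proof of Theorem 3.** By exchangeability of the triples,
$$\frac{n+1}n\,\mathbb E\hat V=\frac n2\,\mathbb E(S_{(1)}-S_{(2)})^2.$$
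The right side is the Efron–Stein sum of $S$ when each triple counts as one variable. By (A1), it lies between $\operatorname{Var}S$ and $\mathcal E(S)$. For the squared distance and for $U$, the theorem therefore follows from (16).

For an unsquared distance $W$, let $W^*$ be its value after one point is resampled. On the event $\{W\ge\eta/2\}$ we have $|W-W^*|\le2|W^2-W^{*2}|/\eta$. By (A5),
$$\mathcal E(W)\lesssim\mathcal E(W^2)/\eta^2+ne^{-ch\sqrt n}.$$
Since $d\ge5$, the last term is smaller than any negative power of $n$. Combining this with (16) gives
$$\mathcal E(S)\lesssim\ell^4\lambda^2\operatorname{Var}F/n^2\lesssim\ell^4\operatorname{Var}S.\qquad∎$$

**Proof of Corollary 1.** Take any sequence of pairs satisfying Assumption 1, with $n\to\infty$. By Theorem 1, the $r$ standardized batch values converge jointly to independent standard normal variables. Their Student statistic therefore converges to the $t$-distribution with $r-1$ degrees of freedom. Since the sequence was arbitrary, the coverage converges uniformly. ∎
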